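\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\ELBO}{\mathrm{ELBO}}

\begin{document}

\title{Variational penalized credible regions with exponentially many groups: optimal rates and convergence to the mean-field optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu and Dang (2026) select groups of predictors by sparsifying a coordinate ascent variational approximation to a grouped horseshoe posterior. Their consistency theorem needs $p=o(n)$ predictors and bounded groups, and gives an error of larger order than $\sqrt{p/n}$. We keep their prior, update cycle and sparsification step. We replace their least-squares-based initialization by an ascent on the variational objective itself, and we retune the global scale and the size of the region. With $k$ true groups among $G$, each of size at most $\bar p$, the estimator then has squared error of order $k(\bar p+\log G)/n$ under a lower sparse eigenvalue condition. The number of groups may be exponential in $n/k$, and neither $k$ nor the noise variance is known. Under an explicit signal condition, the estimator selects exactly the true groups and attains the oracle rate after any number of cycles. Under mild further conditions, the evidence lower bound has a unique global maximizer and the cycles converge to it geometrically. We also obtain asymptotically valid confidence intervals.
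\end{abstract}

\section{Introduction}

Suppose that a centered response $y\in\mathbb R^n$ is related to $G$ groups of centered predictors through
\begin{equation}\label{model}
y=\sum_{g=1}^G X_g\beta_g+\epsilon=X\beta+\epsilon ,
\end{equation}
where $X_g$ has $p_g$ columns and $p=\sum_gp_g$. A group may hold the levels of a factor, a spline basis, or the genes of a pathway. The aim is to find the few groups with $\beta_g\ne0$ and to estimate their coefficients. Once interactions or basis expansions are included, $p$ easily exceeds $n$.

A continuous shrinkage prior does not select variables, because its posterior has no exact zeros. Bondell and Reich (2012) proposed reporting a sparse point of a credible ellipsoid, and Zhang and Bondell (2018) extended this rule to global-local priors with $p=o(n)$. For groups, Paul et al.\ (2023) proved an oracle property for a thresholding rule when the design is block orthogonal and $G\le n$.

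The closest work is that of Yu and Dang (2026). They take the ellipsoid from $t$ cycles of coordinate ascent variational inference (CAVI) under the grouped horseshoe prior, and call the resulting estimator \texttt{VGPenCR}. Their main theorem asserts parameter and selection consistency for each $t\ge2$. It assumes $p=o(n)$, bounded group sizes and a well-conditioned full Gram matrix. Both its error rate and its smallest admissible signal are of larger order than $\sqrt{p/n}$, so it gains nothing from sparsity.

When $p>n$, most theory for variational regression concerns the global maximizer of the evidence lower bound (ELBO). See Ray and Szab\'o (2022) for spike-and-slab priors, Komodromos et al.\ (2023) and Lin et al.\ (2023) for their grouped versions, and Bai et al.\ (2020) for shrinkage priors. The ELBO is not concave, and these results do not show that an algorithm finds its maximizer. Huang et al.\ (2026) obtain a near-minimax rate for a computed solution, on the event that its ELBO is close to the supremum. Ormerod et al.\ (2017) and Huang et al.\ (2016) prove selection consistency for particular spike-and-slab algorithms, in fixed and growing dimension respectively. Pati (2026) studies the local stability of spike-and-slab CAVI.

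This paper makes three contributions. (i) We give an initialization, defined for every $p$, under which \texttt{VGPenCR} attains the group-sparse minimax rate, up to the replacement of $\log(eG/k)$ by $\log G$, with no condition on signal size. (ii) Under a signal condition in which $\bar p+\log G$ takes the place of $p$, we prove exact selection and the oracle rate, uniformly in the number of cycles, and we give conditions for asymptotic normality. For the models considered by Yu and Dang, the dimension in the rate falls from $p$ to the number of coefficients in the true groups. (iii) We prove that the cycles converge geometrically to the unique global maximizer of the ELBO, which Yu and Dang regard as computationally out of reach. We know of no earlier result of this kind for the horseshoe with $p>n$.

Section 2 recalls the prior and the sparsification rule. Section 3 describes the CAVI cycle and the initialization. Section 4 states the results, and Section 5 concludes. Full proofs are in supplementary sections A to G.

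\section{Problem setup}

Let $\beta^0$ and $\sigma_0^2$ be the true coefficient vector and noise variance. Write
\[
S=\{g:\beta^0_g\neq0\},\qquad k=|S|,\qquad p_S=\sum_{g\in S}p_g,\qquad \bar p=\max_gp_g .
\]
The \emph{oracle estimator} $\widehat\beta^{\,or}$ is least squares on the groups in $S$, extended by zeros.

\subsection{Grouped horseshoe prior}

As in Yu and Dang (2026), the working likelihood is $N(X\beta,\sigma^2I_n)$. The prior is the grouped horseshoe of Xu et al.\ (2016), in the representation of Neville et al.\ (2014):
\begin{gather*}
\beta_g\mid\sigma^2,b_g\sim N(0,\tau\sigma^2b_g^{-1}I_{p_g}),\qquad b_g\mid c_g\sim \mathrm{Ga}(1/2,c_g),\\
c_g\sim\mathrm{Ga}(1/2,1),\qquad \sigma^2\sim\mathrm{InvGa}(r,s).
\end{gather*}
The hyperparameters $\tau$, $r$ and $s$ are positive.

\subsection{Group penalized credible regions}

Given a Gaussian approximation $N(\mu_\beta,\Sigma_\beta)$ to the posterior of $\beta$ and a threshold $T_n\geq 0$, the grouped rule of Yu and Dang is
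\begin{equation}\label{pencr}
\widetilde\beta\in\argmin_\beta\sum_{g=1}^G\sqrt{p_g}\,\frac{\|\beta_g\|}{\widehat u_g^2}
\quad\text{subject to}\quad(\beta-\mu_\beta)^\top\Sigma_\beta^{-1}(\beta-\mu_\beta)\le T_n .
\end{equation}
We allow any positive $\widehat u_g$ with $\|\mu_{\beta,g}\|^2\le\widehat u_g^2\le\|\mu_{\beta,g}\|^2+\tr\Sigma_{\beta,gg}$. This covers the mean of the norm, used in their definition, and the norm of the mean, used in their proofs. Our results hold for every minimizer.

\section{Coordinate ascent variational inference}

The variational family consists of all products $q(\beta)q(\sigma^2)q(b)q(c)$. We write $q^{MF}$ for a global maximizer of the ELBO over this family. It is convenient to put
\[
A=X/\sqrt n,\quad\theta=\sqrt n\,\beta,\quad\nu=n\tau,\quad N=n+2r,\quad x_g=\nu/\mathbb E_qb_g,\quad v=1/\mathbb E_q\sigma^{-2}.
\]
For $x\in(0,\infty)^G$ define
\begin{gather*}
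Q_x(\theta)=\|y-A\theta\|^2+\sum_g\frac{\|\theta_g\|^2}{x_g},\qquad W_x=A^\top A+\diag(x_g^{-1}I_{p_g}),\qquad \mu(x)=W_x^{-1}A^\top y,\\
V_x=I_n+\sum_gx_gA_gA_g^\top,\qquad R(x)=2s+\min_\theta Q_x(\theta)=2s+y^\top V_x^{-1}y .
\end{gather*}
The minimum is attained at $\mu(x)$. After $t$ cycles, the factor for $\theta$ is $N(\mu^{(t)},v_tW_{x^{(t)}}^{-1})$. In these variables, Algorithm 1 of Yu and Dang reads
\begin{align}
(p_g+1)x_g^{(t+1)}&=\frac{2\nu x_g^{(t)}}{\nu+x_g^{(t)}}+\frac{\|\mu_g^{(t)}\|^2}{v_t}+\tr\big(W_{x^{(t)}}^{-1}\big)_{gg},\label{xup}\\
(N+p)v_{t+1}&=2s+Q_{x^{(t)}}(\mu^{(t)})+pv_t,\qquad\quad \mu^{(t+1)}=\mu(x^{(t)}).\label{vup}
\end{align}
The mean lags one cycle behind the covariance, so we do not assume that the ELBO increases along this recursion. Let $t^*\le\infty$ be the first cycle at which the ELBO is below its initial value. Their algorithm stops as soon as the ELBO fails to increase by a set tolerance, and hence never runs beyond $t^*$.

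\subsection{Initialization by ascent on the profiled ELBO}

Maximizing the ELBO with $x$ held fixed gives a constant minus $L_\nu(x)/2$, where
\begin{equation}\label{profile}
L_\nu(x)=N\log R(x)+\log\det V_x+\sum_gh_\nu(x_g),\qquad h_\nu(u)=\log\frac{(u+\nu)^2}{4u\nu}\ge0 ;
\end{equation}
see supplementary section A. We decrease $L_\nu$ one group at a time. A \emph{state} consists of a set $E$ of active groups with $x_g\in\{1,4,16,\dots\}$, the other groups having $x_g=\nu$. An active group has three \emph{moves}: up ($x_g\to4x_g$), down ($x_g\to x_g/4$, if $x_g\ge4$) and off ($x_g\to\nu$). An inactive group has one move: on ($x_g\to1$). A move is \emph{improving} if it lowers $L_\nu$ by at least $1$.

The initialization, denoted by $(\star)$, is as follows.
\begin{itemize}
\item Start from $E=\emptyset$. Let $J\geq 0$ be the least integer with $(n\tau)^{2^J}\le e^{-N}$.
\item For $i=J,J-1,\dots,0$, set $\nu=(n\tau)^{2^i}$ and keep the active values of $x_g$. Make improving moves until none is left. The order is arbitrary, except that a group is switched on only when no active group has an improving move.
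\item Call the final state $x^{(0)}$, and set $\mu^{(0)}=\mu(x^{(0)})$ and $v_0=R(x^{(0)})/N$.
\end{itemize}
No pilot estimator is used, and neither $k$ nor $\sigma_0$ is an input.

The ingredients of $(\star)$ have precedents. Coordinatewise optimization of a marginal likelihood is due to Tipping and Faul (2003); Liu et al.\ (2012) treat groups, and Ament and Gomes (2021) relate it to stepwise regression. Giving deletions priority over insertions comes from the forward-backward algorithm of Zhang (2011), extended to groups by Qian et al.\ (2019). Warm starts along a penalty path are used by Wang et al.\ (2014) and Ro\v ckov\'a and George (2018).

\subsection{Variational grouped penalized credible region}

The \texttt{VGPenCR} estimator $\widetilde\beta^{(t)}$ solves \eqref{pencr} with
\[
\mu_\beta^{(t)}=\mu^{(t)}/\sqrt n,\qquad \Sigma_\beta^{(t)}=v_tW_{x^{(t)}}^{-1}/n .
\]
It selects $\mathcal A^{(t)}=\{g:\widetilde\beta^{(t)}_g\ne0\}$. We write $\widetilde\beta^{MF}$ for the estimator built in the same way from $q^{MF}$. We ask how accurate $\widetilde\beta^{(t)}$ is when $p$ far exceeds $n$, how weak a group it can detect, and whether further cycles lead to $q^{MF}$ or only to a local optimum.

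\section{Theoretical justification}

Put
\[
\omega=\frac Nn=1+\frac{2r}n,\qquad \ell=\frac1\omega\log\frac1{n\tau},\qquad
\psi_g=\frac{n\|\beta_g^0\|^2}{\sigma_0^2},\qquad B=\frac1{\omega^2}\sum_{g\in S}\frac{p_g^2}{\psi_g}.
\]
For fixed $r$ we have $\omega\to1$. Choosing $\tau$ is the same as choosing $\ell$, which acts as the price of one active group. The quantity $B$ measures the total shrinkage bias of the true groups.

For comparison, Theorem 1 of Yu and Dang (2026) is stated under their conditions (B1) to (B5). These require $p=o(n)$, $p_S=o(p)$, bounded $\bar p$, bounded $\max_g\|\beta^0_g\|$, and eigenvalues of $X^\top X/n$ bounded away from $0$ and $\infty$. They also require
\begin{equation}\label{B5}
\sum_{g\in S}\|\beta^0_g\|^{-1}=O\big(\sqrt{n/p}\big),\qquad\sum_{g\in S}\|\beta^0_g\|^{-2}=O\Big(\frac n{p\sqrt{a_n^\star}}\Big),\qquad a_n^\star\to\infty .
\end{equation}
Their threshold is $T_n\asymp a_n^{(t)}p$ with $a_n^{(t)}\ge a_n^\star$, and their rate is $\|\widetilde\beta^{(t)}-\beta^0\|^2\asymp a_n^{(t)}p/n$.

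Our main results are nonasymptotic. Fix any $\kappa\in(0,1]$. Below, $K$ is a sufficiently large constant, and $C$ and $c$ are positive constants. All three depend only on $\kappa$. We use the following assumptions.
\begin{enumerate}
\item[(A1)] \emph{True model}: \eqref{model} holds with $\beta=\beta^0$, $k\ge1$, nonrandom $X$, and $\epsilon\sim N\{0,\sigma_0^2(I_n-\mathbf 1\mathbf 1^\top/n)\}$.
\item[(A2)] \emph{Lower sparse eigenvalue}: $\|X_g\|_{\rm op}^2\le n$ for all $g$, and $\|Xa\|^2\ge\kappa n\|a\|^2$ whenever $a$ has at most $Kk$ nonzero groups.
\item[(A3)] \emph{Dimension and tuning}: $K(\bar p+\log G)\le\ell\le n/(Kk)$ and $s\le n\sigma_0^2$.
\item[(A4)] \emph{Signal strength}: $\min_{g\in S}\psi_g\ge K\ell$ and $B\le\ell/K$.
\item[(A5)] \emph{Exclusion of interpolating optima}: $\ell\ge K\bar p\log n$, $s\ge\sigma_0^2/n$ and $\|\beta^0\|\le n\sigma_0$.
\end{enumerate}
The first part of (A2) is a normalization. Since $\kappa$ is arbitrary, (A2) imposes no near-orthogonality or irrepresentable condition. The bounds on $\ell$ in (A3) can be met whenever $k(\bar p+\log G)\le n/K^2$. Assumption (A4) is not needed for the basic estimation rate. Assumption (A5) is used only for statements about $q^{MF}$. For bounded groups with $G$ at least a power of $n$, its first part changes only the constant in (A3).

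\begin{theorem}\label{main}
Assume (A1) to (A3) and use the initialization $(\star)$. With probability at least $1-4e^{-\ell/K}$, the initialization never has more than $Ck$ active groups, it ends after at most $1+N\log\{4(2s+\|y\|^2)/(n\sigma_0^2)\}$ moves, and the following hold.

\noindent(a) For all finite $t\le t^*$ and all $T_n\ge0$,
\[
\|\widetilde\beta^{(t)}-\beta^0\|^2\le C\sigma_0^2\,\frac{k\ell+T_n/\omega}{n}.
\]
(b) If (A4) also holds, then for all $t\ge0$ and all $\sqrt{n\tau}\le T_n\le\omega\min_{g\in S}\psi_g/K$,
\[
\mathcal A^{(t)}=S,\qquad\|X(\widetilde\beta^{(t)}-\widehat\beta^{\,or})\|^2\le C\sigma_0^2\,(B+T_n/\omega).
\]
\end{theorem}
\begin{proof}[Outline of proof]
Lemma 4 shows that a sparse state with no improving move is accurate, and has active set $S$ under (A4). Lemma 5 shows that descent on $L_\nu$ cannot leave the sparse, accurate states. Lemma 6 applies these facts along $(\star)$, and Lemma 7 carries them through the cycles. The optimality conditions of \eqref{pencr} then remove the null groups. The details are in supplementary sections B to E.
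\end{proof}

Take $\ell=K(\bar p+\log G)$ and $T_n=1$. The failure probability is at most $4/G$, and the rate in (a) is $\sigma_0^2k(\bar p+\log G)/n$. For groups of equal size and $k\le G^{1-\varepsilon}$, this is the order of the minimax lower bound of Lounici et al.\ (2011).

The first part of (A4) then asks that $\|\beta_g^0\|^2\gtrsim\sigma_0^2(\bar p+\log G)/n$. When $\bar p\lesssim\log G$, no method can improve this order (Wainwright, 2009; Butucea et al., 2023). The second part of (A4) follows from the first when $k\bar p^2\le\omega^2\ell^2$. For fixed $r$ and bounded groups, this covers $k\lesssim\log^2G$. With $r=n^{3/2}$ it covers every $k$. Guarantees of comparable strength are known for frequentist greedy methods (Zhang, 2011; Qian et al., 2019).

\begin{corollary}\label{cor}
Consider a sequence of problems satisfying (A1) to (A4) with fixed $\kappa$ and $\ell\to\infty$. Let $T_n$ be as in Theorem \ref{main}(b), and let $t$ be arbitrary, possibly depending on the data. Then $\mathbb P(\mathcal A^{(t)}=S)\to1$. If $T_n=O(\omega p_S)$, then
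\[
\|\widetilde\beta^{(t)}-\beta^0\|^2=O_p(\sigma_0^2p_S/n).
\]
If $B+T_n/\omega\to0$ and $k\ell+s/\sigma_0^2=o(n)$, then for nonrandom $a\ne0$ supported on the groups in $S$,
\[
\frac{a^\top(\widetilde\beta^{(t)}-\beta^0)}{(\omega\,a^\top\Sigma_\beta^{(t)}a)^{1/2}}\xrightarrow{d}N(0,1).
\]
\end{corollary}

All three conclusions apply to every nonnull model satisfying (B1) to (B5). Keep $r$, $s$ and $\sigma_0$ fixed, rescale $X$ by a constant to obtain (A2), and take $\ell=(a_n^\star)^{1/4}\log(eG)$ and $T_n=\sqrt{n\tau}$. The second bound in \eqref{B5} gives
\[
\min_{g\in S}\psi_g\gtrsim p\sqrt{a_n^\star}\gg\ell,\qquad B\to0,\qquad k\ell\lesssim\frac{n\ell}{p\sqrt{a_n^\star}}=o(n).
\]
Thus the rate $a_n^{(t)}p/n$ improves to $p_S/n$. The next theorem identifies the limit of the cycles.

\begin{theorem}\label{global}
Assume (A1) to (A3) and (A5). With probability at least $1-5e^{-\ell/K}$, parts (a) and (b) of Theorem \ref{main} hold for $\widetilde\beta^{MF}$, for every global maximizer $q^{MF}$. If (A4) also holds, then on the same event $q^{MF}$ is unique. Its parameters $(x^\dagger,\mu^\dagger,v^\dagger)$ and the cycles started from $(\star)$ satisfy, for all $t\ge0$,
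\[
\max_g\Big|\frac{x_g^{(t)}}{x_g^\dagger}-1\Big|+\Big|\frac{v_t}{v^\dagger}-1\Big|+\frac{\|\mu^{(t)}-\mu^\dagger\|}{\sigma_0\sqrt\ell}
\le C\exp\Big\{-ct\min\Big(\frac1{\bar p},\frac N{N+p}\Big)\Big\}.
\]
\end{theorem}
\begin{proof}[Outline of proof]
Lemma 8 shows that every global minimizer of $L_\nu$ is sparse and has no improving move. It therefore lies in the same region as the iterates, and on that region \eqref{xup} and \eqref{vup} contract the relative errors. The details are in supplementary section F.
\end{proof}

Under these conditions, the exact mean-field posterior is computable to accuracy $\varepsilon$ in a number of arithmetic operations polynomial in $N$, $p$ and $\log(1/\varepsilon)$. Our last result shows that the bound on $B$ in (A4) cannot be relaxed beyond its constant.

\begin{proposition}\label{sharp}
For $G=k+1<n$ and $\bar p=1$, there is a design satisfying (A2) with $\kappa=1/4$ and having the following property. Assume (A1), (A3) and (A5). Let the nonzero coefficients be equal and positive, with $\psi_g\ge K\ell$ but $B\ge10^7\ell$. Then, with probability at least $1-5e^{-\ell/K}$, both $\widetilde\beta^{(0)}$ and $\widetilde\beta^{MF}$ select the null group for every $T_n\le\omega\ell/40$.
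\end{proposition}

\noindent\textbf{Remark on the threshold}: Some upper bound on $T_n$ in terms of the weakest signal is also needed. Conditions (B1) to (B5) permit $T_n/\min_{g\in S}\psi_g\to\infty$. Supplementary section G gives an example satisfying them in which a true group is dropped. The selection claim in Theorem 1 of Yu and Dang therefore needs an additional restriction of this kind.

\section{Conclusion}

With the initialization $(\star)$ and a small global scale, \texttt{VGPenCR} adapts to group sparsity when the number of groups far exceeds the sample size. Under the signal condition it selects the true groups and attains the oracle rate, and under (A5) its cycles converge to the global mean-field optimum.

There are several limitations. The constant $K$ is not optimized, and we report no numerical study. We treat $T_n$ as a tuning constant: a region of fixed credibility has $T_n\approx p$, which part (b) covers only when $p\lesssim\omega\min_{g\in S}\psi_g$. We do not claim that the signal condition is optimal when $\bar p\gg\log G$, or that the cycles succeed from an arbitrary starting value.

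\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=0pt}
\item Ament, S. and Gomes, C. (2021). Sparse Bayesian learning via stepwise regression. arXiv:2106.06095.
\item Bai, J., Song, Q. and Cheng, G. (2020). Nearly optimal variational inference for high dimensional regression with shrinkage priors. arXiv:2010.12887.
\item Bondell, H. D. and Reich, B. J. (2012). Consistent high-dimensional Bayesian variable selection via penalized credible regions. \emph{J. Amer. Statist. Assoc.} 107.
\item Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. \emph{Ann. Statist.} 51.
\item Huang, Q., Zhang, H. and Zhang, H. (2026). A structured variational Bayes method for sparse linear regression: theory and computation. arXiv:2612.04907.
\item Huang, X., Wang, J. and Liang, F. (2016). A variational algorithm for Bayesian variable selection. Preprint.
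\item Komodromos, M., Ray, K., Evangelou, M. and Filippi, S. (2023). Group spike and slab variational Bayes. arXiv:2309.10378.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.
\item Lin, B., Ge, C. and Liu, J. S. (2023). A variational spike-and-slab approach for group variable selection. arXiv:2309.16855.
\item Liu, B., Zhang, Z., Fan, H. and Fu, Q. (2012). Fast marginalized block sparse Bayesian learning algorithm. arXiv:1211.4909.
\item Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.} 39.
\item Neville, S. E., Ormerod, J. T. and Wand, M. P. (2014). Mean field variational Bayes for continuous sparse signal shrinkage: pitfalls and remedies. \emph{Electron. J. Stat.} 8.
\item Ormerod, J. T., You, C. and M\"uller, S. (2017). A variational Bayes approach to variable selection. \emph{Electron. J. Stat.} 11.
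\item Pati, D. (2026). Stability of sequential and parallel coordinate ascent variational inference. arXiv:2603.20929.
\item Paul, S., Ghosh, P. and Chakrabarti, A. (2023). Consistent group selection using global-local shrinkage priors in high dimensions. arXiv:2302.04715.
\item Qian, W., Li, W., Sogawa, Y., Fujimaki, R., Yang, X. and Liu, J. (2019). An interactive greedy approach to group sparsity in high dimensions. \emph{Technometrics} 61.
\item Ray, K. and Szab\'o, B. (2022). Variational Bayes for high-dimensional linear regression with sparse priors. \emph{J. Amer. Statist. Assoc.} 117.
\item Ro\v ckov\'a, V. and George, E. I. (2018). The spike-and-slab LASSO. \emph{J. Amer. Statist. Assoc.} 113.
\item Tipping, M. E. and Faul, A. C. (2003). Fast marginal likelihood maximisation for sparse Bayesian models. \emph{Proc. AISTATS}.
\item Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory} 55.
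\item Wang, Z., Liu, H. and Zhang, T. (2014). Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. \emph{Ann. Statist.} 42.
\item Xu, Z., Schmidt, D. F., Makalic, E., Qian, G. and Hopper, J. L. (2016). Bayesian grouped horseshoe regression with application to additive models. \emph{AI 2016: Advances in Artificial Intelligence}.
\item Yu, W. and Dang, K.-D. (2026). Variational approximate penalized credible regions for Bayesian grouped regression. arXiv:2601.16585.
\item Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist. Sci.} 27.
\item Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. \emph{IEEE Trans. Inform. Theory} 57.
\item Zhang, Y. and Bondell, H. D. (2018). Variable selection via penalized credible regions with Dirichlet--Laplace global-local shrinkage priors. \emph{Bayesian Anal.} 13.
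\end{list}}

\newpage
\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

\section{Derivation of the profiled ELBO}

Up to a constant, the log joint density is
\[
-\Big(\frac{N+p}2+1\Big)\log\sigma^2-\frac{2s+\|y-A\theta\|^2+\sum_gb_g\|\theta_g\|^2/\nu}{2\sigma^2}+\sum_g\Big\{\frac{p_g-1}2\log b_g-(1+b_g)c_g\Big\}.
\]
Fix $m_g=\mathbb E_qb_g=\nu/x_g$ and $1/v=\mathbb E_q\sigma^{-2}$. The ELBO then separates over the four factors. By Gibbs' inequality, each part has a unique maximizer: a product of gamma densities for $b$, a product of exponentials for $c$, an inverse gamma for $\sigma^2$, and $N(\mu(x),vW_x^{-1})$ for $\theta$. Up to constants, the four maxima are
\begin{gather*}
\sum_g\frac{p_g+1}2\log m_g,\qquad-\sum_g\log(1+m_g),\qquad-\frac{N+p}2\log v,\\
-\frac{R(x)}{2v}+\frac p2\log v-\frac12\log\det W_x .
\end{gather*}
Their sum is largest at $v=R(x)/N$. Since $\det W_x=\det V_x\prod_gx_g^{-p_g}$, we obtain
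\begin{equation}\label{elbo}
\ELBO(q)\le\text{const}-L_\nu(x)/2 ,
\end{equation}
with equality for exactly one $q$ for each $x$. The initial density in $(\star)$ is this $q$ for $x=x^{(0)}$.

The function $L_\nu$ is continuous and at least $N\log(2s)+\sum_gh_\nu(x_g)$, so it attains its minimum. Its minimizers correspond one to one to the maximizers of the ELBO. At a maximizer each factor is optimal given the others, so its parameters are a fixed point of \eqref{xup} and \eqref{vup}.

\section{Primer to proofs}

We assume (A1) to (A3) throughout. Dividing $y$ by $\sigma_0$ and $s$ by $\sigma_0^2$ leaves all moves and all $x^{(t)}$ unchanged, so we take $\sigma_0=1$. The constants $C$ and $c$ may change from line to line. They depend on $\kappa$ but \emph{not on $K$}, which is chosen last.

A \emph{level} is a number $l=2^i\ell$ with $0\le i\le J$. At level $l$ we write $\Lambda=\omega l$, $\nu=e^{-\Lambda}$, $L=L_\nu$ and $h=h_\nu$. The first level of $(\star)$ has $l\ge n$, and the last has $l=\ell$ and $\nu=n\tau$. By (A3), for large $K$,
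\begin{equation}\label{tiny}
\text{each of }C,\ k,\ G,\ \bar p,\ \omega,\ l,\ \Lambda\text{ is at most }\nu^{-1/100}.
\end{equation}
We use \eqref{tiny} without comment to discard terms carrying a power of $\nu$.

Let $\theta^0=\sqrt n\beta^0$, $\widehat\theta=\sqrt n\widehat\beta^{\,or}$, $\widehat\rho=y-A\widehat\theta$ and $\widehat R=2s+\|\widehat\rho\|^2$. Then $\psi_g=\|\theta_g^0\|^2$, and $A_g^\top\widehat\rho=0$ for $g\in S$.

\begin{lemma}
The following event $\Omega$ has probability at least $1-4e^{-\ell/K}$:
\[
\max_g\|A_g^\top\widehat\rho\|^2\le\frac{6\ell}K,\qquad\max_{g\in S}\|\widehat\theta_g-\theta_g^0\|^2\le\frac{6\ell}{\kappa K},\qquad\frac n2\le\widehat R\le4n .
\]
\end{lemma}
\begin{proof}
By Laurent and Massart (2000, Lemma 1), each of the events $\chi^2_d>d+2\sqrt{du}+2u$ and $\chi_d^2<d-2\sqrt{du}$ has probability at most $e^{-u}$. Both $\|A_g^\top\widehat\rho\|^2$ and $\kappa\|\widehat\theta_g-\theta_g^0\|^2$ are stochastically dominated by $\chi^2_{p_g}$. Take $u=\log G+\ell/K$, note that $2\bar p+3u\le6\ell/K$, and sum over $g$. Finally, $\|\widehat\rho\|^2\sim\chi^2_{n-1-p_S}$ with $p_S\le n/K^2$. Taking $u=\ell/K\le n/K^2$ gives $n/2\le\|\widehat\rho\|^2\le2n$, and $s\le n$.
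\end{proof}

From now on we work on $\Omega$. A pair $(x,E)$ is \emph{admissible} at a given level if $|E\cup S|\le Kk$ and $x_g\le2\nu$ for all $g\notin E$. For such a pair write $\mu=\mu(x)$, $R=R(x)$, $v=R/N$, and
\[
\delta=\mu-\widehat\theta,\qquad z_g=A_g^\top(y-A\mu)=\mu_g/x_g,\qquad f=|E\setminus S| .
\]
Define also
\[
\|a\|_x^2=\|Aa\|^2+\sum_{g\notin S}\frac{\|a_g\|^2}{x_g},\qquad
\Delta(x)=\|\delta\|_x^2+\sum_{g\in S}\frac{\|\mu_g\|^2}{x_g},\qquad
\xi=\frac{24\ell}K\Big(\frac f\kappa+\nu G\Big).
\]
Since $f\le Kk$, we have $\xi\le Ck\ell\le n/8$.

\begin{lemma}
Let $(x,E)$ be admissible.
\begin{enumerate}
\item[(i)] For every $a\in\mathbb R^p$,
\[
\frac\kappa2\|a\|^2\le\|Aa\|^2+\sum_{g\notin E\cup S}\frac{\|a_g\|^2}{x_g}\le\|a\|_x^2\le a^\top W_xa .
\]
\item[(ii)] $\Delta/2-2\xi\le R-\widehat R\le2\Delta+\xi$. In particular, $R\ge n/4$ and $\omega v\ge1/4$.
\item[(iii)] $\|\delta\|_x^2\le2\xi+(4/\kappa)\min\big\{\sum_{g\in S}\|z_g\|^2,\ \sum_{g\in S}\|\widehat\theta_g\|^2/x_g^2\big\}$.
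\item[(iv)] $\|z_g\|^2\le\ell+2\|\delta\|_x^2$ for every $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $U=E\cup S$, (A2) gives
\[
\|Aa\|^2\ge\tfrac12\|A_Ua_U\|^2-\|A_{U^c}a_{U^c}\|^2\ge\tfrac\kappa2\|a_U\|^2-G\|a_{U^c}\|^2 .
\]
Since $1/(2\nu)\ge G+1$, (i) follows. Splitting $S^c$ into $E\setminus S$ and $U^c$, we then have
\begin{equation}\label{noise}
|\widehat\rho^\top A\delta|\le\sqrt{6\ell/K}\sum_{g\notin S}\|\delta_g\|\le\sqrt{6\ell/K}\,\big(\sqrt{2f/\kappa}+\sqrt{2\nu G}\big)\|\delta\|_x\le\sqrt\xi\,\|\delta\|_x .
\end{equation}
Part (ii) follows from \eqref{noise} and the identity $R-\widehat R=\Delta-2\widehat\rho^\top A\delta$.

Next, $z_g=A_g^\top(\widehat\rho-A\delta)$, which gives (iv). Multiplying by $\delta_g^\top$ and summing over $g$ gives
\[
\|\delta\|_x^2=\widehat\rho^\top A\delta-\sum_{g\in S}\delta_g^\top z_g .
\]
Here $-\delta_g^\top z_g=-\delta_g^\top(\delta_g+\widehat\theta_g)/x_g\le\|\delta_g\|\min(\|z_g\|,\|\widehat\theta_g\|/x_g)$. The Cauchy--Schwarz inequality, (i) and \eqref{noise} yield (iii).
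\end{proof}

We record some facts about the terms of $L$. Let $D(x)=\log\det V_x$. As a function of $x_g$ alone, $D$ is a constant plus $\log\det(I+x_gH_g)$, where
\[
H_g=A_g^\top(V_x-x_gA_gA_g^\top)^{-1}A_g\preceq I .
\]
Raising $x_g$ to $x_g'$ therefore raises $D$ by an amount between $0$ and $p_g\log\{(1+x'_g)/(1+x_g)\}$. In particular, $D(x)\le\sum_gp_g\log(1+x_g)$. Further,
\[
h(u)\ge\Lambda+\log(u/4)\ \ (u>0),\qquad h(u)\le\Lambda+\log u-1\ \ (u\ge1),\qquad h(4u)\le h(u)+\log4 .
\]
Finally, $R(x')\le R+u$ implies $N\log R(x')\le N\log R+u/v$, whatever the sign of $u$.

\section{Accuracy of states without improving moves}

An admissible pair is \emph{pruned} if $x_g\ge1$ on $E$ and no group in $E$ has an improving move. It is \emph{stable} if, in addition, no group outside $E$ has one. These definitions do not require $x$ to lie on the grid used by $(\star)$.

\begin{lemma}
If $(x,E)$ is pruned, then for every $g\in E$,
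\[
\|\mu_g\|^2\ge v\Lambda/4,\qquad\kappa p_gv/6\le\|\mu_g\|^2/x_g\le6p_gv .
\]
If it is stable, then also $\|z_g\|^2\le6v\Lambda$ for every $g$.
\end{lemma}
\begin{proof}
For each move $x\to x'$, we bound $R(x')$ by evaluating $Q_{x'}$ at a trial vector.

\emph{Up.} The trial vector $\mu$ shows that $R$ falls by at least $3\|\mu_g\|^2/(4x_g)$. The other terms of $L$ rise by at most $(p_g+1)\log4$. As the move is not improving,
\[
\|\mu_g\|^2/x_g\le\tfrac43v\{(p_g+1)\log4+1\}\le6p_gv .
\]

\emph{Off.} Replacing $\mu_g$ by $0$ shows that $R$ rises by at most $(1+1/x_g)\|\mu_g\|^2$. The term $D$ does not rise, and $h(x_g)$ is removed. Hence
\begin{equation}\label{off}
(1+1/x_g)\|\mu_g\|^2/v\ge h(x_g)-1 .
\end{equation}
For $x_g\ge1$ this gives $\|\mu_g\|^2\ge v\Lambda/4$.

\emph{Down.} If $x_g<4$, then $\|\mu_g\|^2/x_g\ge v\Lambda/16\ge p_gv$. Let $x_g\ge4$. By Lemma 2(i),
\[
a^\top H_ga=\min_\theta\Big\{\Big\|A_ga-\sum_{j\ne g}A_j\theta_j\Big\|^2+\sum_{j\ne g}\frac{\|\theta_j\|^2}{x_j}\Big\}\ge\frac\kappa2\|a\|^2 .
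\]
So the move lowers $D$ by at least $p_g\log\{(1+2\kappa)/(1+\kappa/2)\}\ge\kappa p_g/2$. It lowers $h(x_g)$ by at least $1$, and it raises $R$ by at most $3\|\mu_g\|^2/x_g$. Thus $3\|\mu_g\|^2/(x_gv)\ge\kappa p_g/2$.

\emph{On.} Let $g\notin E$. Replacing $\mu_g=x_gz_g$ by $z_g/2$ shows that $R$ falls by at least $(1/2-x_g^2)\|z_g\|^2\ge\|z_g\|^2/3$. The other terms rise by at most $p_g\log2+\Lambda-1$. Stability gives $\|z_g\|^2\le6v\Lambda$. For $g\in E$, the same bound follows from $\|z_g\|^2\le\|\mu_g\|^2/x_g\le 6p_gv$.
\end{proof}

\begin{lemma}
There is a constant $c_1\in(0,1]$ for which the following hold at every level $l$.
\begin{enumerate}
\item[(i)] If $(x,E)$ is pruned, then $f\le32n/(\kappa l)$.
\item[(ii)] If it is stable and $kl\le c_1n$, then $|E|\le Ck$, $\omega v\le8$ and $\Delta\le Ckl$.
\item[(iii)] If it is stable at level $\ell$ and (A4) holds, then $E=S$ and $\|\delta\|_x^2\le C(B+\nu^{3/4})$.
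\end{enumerate}
\end{lemma}
\begin{proof}
For a pruned pair, Lemmas 2 and 3 give
\begin{equation}\label{count}
fv\Lambda/4\le\|\delta\|^2\le(2/\kappa)\|\delta\|_x^2,\qquad v\Lambda=Rl/n\ge l/4 .
\end{equation}
Hence $f\ell\le32\|\delta\|_x^2/\kappa$, and so $\xi\le\|\delta\|_x^2/8+\nu^{3/4}$ for large $K$. Lemma 2(ii) now gives $R\ge\Delta/4$. Inserting $\|\delta\|_x^2\le4R$ in \eqref{count} proves (i). Lemma 2(iii) gives
\begin{equation}\label{key}
\|\delta\|_x^2\le C\Big(\nu^{3/4}+\sum_{g\in S}\|z_g\|^2\Big).
\end{equation}

For a stable pair, both $\|z_g\|^2$ and $\|\mu_g\|^2/x_g=x_g\|z_g\|^2$ are at most $6v\Lambda$ for every $g$. Thus $\Delta\le Ckv\Lambda=CkRl/n$, and $f\le Ck$ by \eqref{count}. By Lemma 2(ii), $R\le4n+CkRl/n$. For small $c_1$ this forces $R\le8n$, which proves (ii).

For (iii), part (ii) applies because $k\ell\le n/K$. In particular, $\|z_g\|^2\le48\ell$ for all $g$. Call $g$ \emph{wrong} if $g\in E\setminus S$, or if $g\in S$ and $\|\mu_g\|<\|\theta_g^0\|/2$. Every $g\in S\setminus E$ is wrong, since $\|\mu_g\|\le2\nu\|z_g\|$.

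On $\Omega$, a wrong $g\in S$ has $\|\delta_g\|^2\ge\psi_g/16\ge K\ell/16$, and so $\|z_g\|^2\le C\|\delta_g\|^2/K$. Any other $g\in S$ is active, and Lemma 3 gives
\[
\|z_g\|\le\frac{6p_gv}{\|\mu_g\|}\le\frac{96p_g}{\omega\|\theta_g^0\|}.
\]
Therefore \eqref{key} becomes $\|\delta\|_x^2\le C(\nu^{3/4}+B+\|\delta\|_x^2/K)$. Absorbing the last term proves the stated bound. It follows that $\|\delta\|^2\le C\ell/K<\ell/16$. Every wrong group of either kind has $\|\delta_g\|^2\ge\ell/16$, so there is none.
\end{proof}

\section{Analysis of the initialization}

The next lemma controls the sublevel sets of $L$. It must handle the terms $\log x_g$, which are unbounded because the signals are.

\begin{lemma}
Suppose that $(\star)$ ends a level $l^\circ\in\{l,2l\}$ in a stable state $(x^\circ,E^\circ)$, where $kl^\circ\le c_1n$. At level $l$, let $\bar x$ equal $x^\circ$ on $E^\circ$ and $\nu$ elsewhere. Let $x$ satisfy $L(x)\le L(\bar x)$, put $E_1=\{g:x_g\ge1\}$, and suppose that $(x,E^\circ\cup E_1)$ is admissible. Then $|E_1|\le C_1k$ and $\Delta(x)\le C_1kl$, for a constant $C_1$.
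\end{lemma}
\begin{proof}
By Lemmas 2(ii) and 4(ii), $|E^\circ|\le Ck$ and $R(\bar x)\le R(x^\circ)\le\widehat R+Ckl$. The upper bounds on $D$ and $h$ give
\[
L(\bar x)\le N\log\widehat R+Ck\Lambda+\sum_{g\in E^\circ}(p_g+1)\log x_g^\circ .
\]
Dropping the groups outside $E_1$ and using (A2) gives $D(x)\ge\sum_{g\in E_1}p_g\log(\kappa x_g)$. With the lower bound on $h$, this yields
\[
L(x)\ge N\log R+|E_1|\Lambda/2+\sum_{g\in E_1}(p_g+1)\log x_g .
\]
Consequently
\begin{equation}\label{sub}
N\log\frac R{\widehat R}+\frac{|E_1|\Lambda}2\le Ck\Lambda+Z,\qquad Z=\sum_{g\in E^\circ}(p_g+1)\log\frac{x_g^\circ}{x_g\vee1}.
\end{equation}

We first bound $Z$, assuming $E^\circ\neq\emptyset$ since otherwise $Z=0$. Let $\mu^\circ=\mu(x^\circ)$. Lemma 3 gives $(p_g+1)x_g^\circ\le C\omega\|\mu_g^\circ\|^2$ on $E^\circ$. Moreover,
\[
\sum_g\frac{\|\mu_g^\circ\|^2}{x_g\vee1}\le2\|\mu^\circ-\mu\|^2+2\sum_g\frac{\|\mu_g\|^2}{x_g}\le C(\Delta+kl),
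\]
where $\Delta=\Delta(x)$. Put $u=(\Delta+kl)/(8n)$ and $P=\sum_{g\in E^\circ}(p_g+1)$, so that $P\le Ck\bar p\le N/2$. Jensen's inequality and then Bernoulli's inequality give
\begin{align*}
Z\le P\log\frac{CNu}P&\le CP+P\log\Big(1+\frac{Nu}{2P}\Big)\\
&\le CP+\frac N2\log(1+u)\le Ck\Lambda+\frac N2\log\Big(1+\frac\Delta{8n}\Big).
\end{align*}

On the other side, Lemma 2(ii) gives $R\ge(\widehat R-2\xi)\{1+\Delta/(8n)\}$. Since $2\xi/\widehat R\le4\xi/n\le1/2$,
\[
N\log\frac R{\widehat R}\ge N\log\Big(1+\frac\Delta{8n}\Big)-8\omega\xi .
\]
As $f\le|E^\circ|+|E_1|$, we have $8\omega\xi\le|E_1|\Lambda/4+Ck\Lambda$ for large $K$. Substituting in \eqref{sub},
\[
\frac N2\log\Big(1+\frac\Delta{8n}\Big)+\frac{|E_1|\Lambda}4\le Ck\Lambda .
\]
This bounds $|E_1|$. It also gives $\Delta\le8n(e^{2Ckl/n}-1)\le C_1kl$, because $kl\le n$.
\end{proof}

\begin{lemma}
Every state visited by $(\star)$ has at most $Ck$ active groups. There are at most $1+N\log\{4(2s+\|y\|^2)/n\}$ moves, and the final state is stable at level $\ell$.
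\end{lemma}
\begin{proof}
Let $C_2=\max\{C_1+1,\,2+64/(\kappa c_1)\}$ and $K\ge2C_2+1$. We show by induction that $|E|\le C_2k$, so that all states are admissible. Only a move of type on enlarges $E$, and it is made from a pruned state.

If $2kl>c_1n$, Lemma 4(i) gives $|E|\le k+64k/(\kappa c_1)$ before the move. If $2kl\le c_1n$, the level is not the first one. The previous level then ended in a stable state, and $L$ has not increased since the present level began. Lemma 5 gives $|E|\le C_1k$ before the move. In both cases $|E|\le C_2k$ after it.

Initially $L\le N\log(2s+\|y\|^2)+\nu p$. On passing to a new level, $R$ and the terms $h(x_g)$ do not increase, while $D$ increases by at most the new value of $\nu p$. The values of $\nu p$ sum to at most $1$ over all levels. Each move lowers $L$ by at least $1$, and $L\ge N\log(n/4)$ by Lemma 2(ii). The bound on the number of moves follows. The final state is stable by construction.
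\end{proof}

\section{Properties of the CAVI iterates}

From here on $l=\ell$ and $\nu=n\tau$. Let $E$ be the active set of $x^{(0)}$. Put $x^{(-1)}=x^{(0)}$, so that $\mu^{(t)}=\mu(x^{(t-1)})$ for all $t\ge0$, and let
\[
U_t=\sum_g\|\mu_g^{(t)}\|^2/x_g^{(t)} .
\]
Since $W_x\succeq\diag(x_g^{-1}I_{p_g})$ and $(W_x)_{gg}\preceq(1+1/x_g)I$,
\begin{equation}\label{trace}
\frac{p_gx_g}{1+x_g}\le\tr(W_x^{-1})_{gg}\le p_gx_g .
\end{equation}

\begin{lemma}
For all $t\le t^*$, and for all $t\ge0$ under (A4):
\begin{enumerate}
\item[(i)] $\nu/2\le x_g^{(t)}\le2\nu$ for $g\notin E$.
\item[(ii)] $\Delta(x^{(t-1)})$, $U_t$ and $|Nv_t-\widehat R|$ are at most $Ck\ell$. In particular, $1/4\le\omega v_t\le8$.
\end{enumerate}
Under (A4) we also have $E=S$ and:
\begin{enumerate}
\item[(iii)] $\|\mu^{(t)}-\widehat\theta\|^2_{x^{(t-1)}}\le C(B+\nu^{3/4})$. For $g\in S$,
\[
\psi_g/4\le\|\mu_g^{(t)}\|^2\le4\psi_g,\qquad c\,\omega\psi_g\le p_gx_g^{(t)}\le C\omega\psi_g .
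\]
\end{enumerate}
\end{lemma}
\begin{proof}
The case $t=0$ follows from Lemmas 2, 3, 4 and 6. Suppose that the claims hold up to $t$, and that either $t<t^*$ or (A4) holds. We proceed in five steps.
\begin{enumerate}
\item \emph{Inactive groups.} For $g\notin E$, Lemma 2(iv) at $x^{(t-1)}$ gives $\|\mu_g^{(t)}\|^2/v_t\le C\nu^2k\Lambda\le2\nu/3$. By \eqref{xup} and \eqref{trace},
\[
\frac{2\nu}3+\frac{p_g\nu}{2+\nu}\le(p_g+1)x_g^{(t+1)}\le\frac{4\nu}3+\frac{2\nu}3+2p_g\nu .
\]
This proves (i) for $t+1$.

\item \emph{Noise variance.} By \eqref{vup}, $Nv_{t+1}$ is a convex combination of $Nv_t$ and $2s+Q_{x^{(t)}}(\mu^{(t)})$. The latter lies between $R(x^{(t)})$ and $R(x^{(t-1)})+U_t$. By Lemma 2(ii) it is within $Ck\ell$ of $\widehat R$, and hence so is $Nv_{t+1}$.

\item \emph{Error when $t<t^*$.} By \eqref{elbo}, $L(x^{(t)})\le L(x^{(0)})$. Lemma 5 with $l^\circ=l=\ell$ gives $\Delta(x^{(t)})\le C_1k\ell$.

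\item \emph{Error under (A4).} Here $f=0$. The lower bound on $x_g^{(t)}$ and Lemma 2(iii) give
\[
\|\mu^{(t+1)}-\widehat\theta\|_{x^{(t)}}^2\le C(B+\nu^{3/4})\le C\ell/K .
\]
On $\Omega$ this implies $\psi_g/4\le\|\mu_g^{(t+1)}\|^2\le4\psi_g$ for $g\in S$. Hence $\Delta(x^{(t)})\le C\ell+Cp_S/\omega\le Ck\ell$. The first and last terms on the right of \eqref{xup} sum to at most $2\nu+2p_g/\kappa$, by Lemma 2(i). The middle term lies between $\omega\psi_g/32$ and $16\omega\psi_g$. This gives both bounds on $x_g^{(t+1)}$.

\item \emph{The lagged penalty.} Suppose that $g\in S$ and $\|\mu_g^{(t+1)}\|\le2\|\mu_g^{(t)}\|$. By \eqref{xup}, this group contributes at most $4(p_g+1)v_t\le64\bar p$ to $U_{t+1}$. Every other $g\in S$ has $\|\mu_g^{(t+1)}\|\le2\|\mu_g^{(t+1)}-\mu_g^{(t)}\|$, and every $g\notin S$ has $\widehat\theta_g=0$. The sum of $\|\mu_g^{(t+1)}\|^2$ over these remaining groups is therefore at most $C\{\Delta(x^{(t)})+\Delta(x^{(t-1)})\}$. Also $1/x_g^{(t+1)}\le2+2/x_g^{(t)}$, by \eqref{xup} and \eqref{trace}. Thus
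\[
U_{t+1}\le64k\bar p+C\{\Delta(x^{(t)})+\Delta(x^{(t-1)})\}\le Ck\ell .
\]
\end{enumerate}
The constants do not grow with $t$. Those for $x_g^{(t)}$ use only the numerical bounds on $\omega v_t$ and $\|\mu_g^{(t)}\|^2/\psi_g$. Those for $\Delta$, for $U_t$ and for $|Nv_t-\widehat R|$ are then fixed in this order. Finally $K$ is taken large enough to recover the numerical bounds.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

The statements about $(\star)$ are Lemma 6. Fix $t$ and write
\[
\mu=\mu^{(t)},\quad W=W_{x^{(t)}},\quad \widetilde\theta=\sqrt n\,\widetilde\beta^{(t)},\quad d=\widetilde\theta-\mu,\quad \varrho=v_tT_n,\quad w_g=\frac{\sqrt{p_g}}{n\widehat u_g^2}.
\]
Then $\widetilde\theta$ minimizes $\sum_gw_g\|\theta_g\|$ subject to $(\theta-\mu)^\top W(\theta-\mu)\le\varrho$. By Lemmas 2(i) and 7,
\begin{equation}\label{dbound}
\|Ad\|^2\le\varrho,\qquad\|d\|^2\le2\varrho/\kappa,\qquad T_n/(4\omega)\le\varrho\le8T_n/\omega .
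\end{equation}
We also have $\|\mu-\widehat\theta\|^2\le Ck\ell$ and $\|\widehat\theta-\theta^0\|^2\le Ck\ell$. This proves (a).

The inequality in (b) follows from \eqref{dbound} and Lemma 7(iii), since $\nu^{3/4}\le T_n/\omega$. The upper bound on $T_n$ gives $\|d\|^2<\min_{g\in S}\psi_g/4$, so $\widetilde\theta_g\ne0$ for all $g\in S$.

It remains to exclude the null groups. Slater's condition holds because $\varrho>0$. Since $\widetilde\theta\ne0$, the constraint is active and has a positive multiplier. Hence there are $\lambda>0$ and vectors $e_g$ with
\[
(Wd)_g=-\lambda w_ge_g,\qquad\|e_g\|\le1,\qquad e_g^\top\widetilde\theta_g=\|\widetilde\theta_g\| .
\]
For $g\in S$ we have $w_g\le4\sqrt{p_g}/\psi_g\le1$. For $j\notin S$, Lemmas 2(iv) and 7 give $\|\mu_j\|\le C\nu\sqrt\ell$. With \eqref{trace}, this gives $n\widehat u_j^2\le C\nu\ell$, and so
\begin{equation}\label{weight}
w_j\ge1/(C\nu\ell).
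\end{equation}

Let $\mu'$ be $\mu$ with the groups in $S$ set to zero. Then $\mu'^\top W\mu'\le C\nu G\ell\le\varrho/4$, because $\varrho\ge\sqrt\nu/(4\omega)$. Since $\widetilde\theta_j^\top(Wd)_j\le0$ for every $j$,
\[
\varrho=d^\top Wd\le\sum_{g\in S}d_g^\top(Wd)_g-\mu'^\top Wd\le\lambda\sqrt{2k\varrho/\kappa}+\varrho/2 .
\]
Thus $\lambda\ge c\sqrt{\varrho/k}$. If $\widetilde\theta_j\ne0$ for some $j\notin S$, then $\|e_j\|=1$ and
\[
\lambda w_j=-e_j^\top A_j^\top Ad-\frac{\|\widetilde\theta_j\|-e_j^\top\mu_j}{x_j^{(t)}}\le\sqrt\varrho+C\sqrt\ell .
\]
This gives $w_j\le C\sqrt{k\Lambda}\,\nu^{-1/4}$, which contradicts \eqref{weight} by \eqref{tiny}. \qed

\subsection{Proof of Corollary \ref{cor}}

Theorem \ref{main} holds for all $t$ at once on $\Omega$, and $\mathbb P(\Omega)\to1$. This gives selection consistency. The rate follows from (A2), $B\le p_S$ and $\|A(\widehat\theta-\theta^0)\|^2\sim\chi^2_{p_S}$.

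Let $\Gamma=A_S^\top A_S$. The ratio $a^\top(\widehat\theta-\theta^0)/(a_S^\top\Gamma^{-1}a_S)^{1/2}$ is standard normal. On $\Omega$, replacing $\widehat\theta$ by $\widetilde\theta$ changes it by at most $\|A(\widetilde\theta-\widehat\theta)\|\to0$. By the Schur complement formula, the inverse of $(W^{-1})_{SS}$ is
\[
A_S^\top\Big(I+\sum_{j\notin S}x_j^{(t)}A_jA_j^\top\Big)^{-1}A_S+\diag_{g\in S}\big(I_{p_g}/x_g^{(t)}\big).
\]
By Lemma 7, $1/x_g^{(t)}\le C\sqrt B$ on $S$. The displayed matrix therefore lies between $(1+2\nu G)^{-1}\Gamma$ and $(1+C\sqrt B)\Gamma$. Finally, $\omega v_t=\widehat R/n+O(k\ell/n)\to1$ in probability, uniformly in $t$. Slutsky's lemma completes the proof. \qed

\section{The global mean-field optimum}

We first show that a global optimum is sparse, and then compare it with the computed sparse solution. Zhang and Zhang (2012) use this strategy for concave penalized least squares.

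\begin{lemma}
Assume (A5). On an event of probability at least $1-5e^{-\ell/K}$, contained in $\Omega$, every global minimizer $x$ of $L$ is stable with active set $E=\{g:x_g>\sqrt\nu\}$. Moreover, $\nu/2\le x_g\le2\nu$ for $g\notin E$.
\end{lemma}
\begin{proof}
Under (A5), $n$ may be added to the list in \eqref{tiny}. Let $\mathrm{RSS}_U$ be the least squares residual sum of squares on a set $U\supseteq S$, and put $f=|U\setminus S|$. We first show that, outside a further event of probability $e^{-\ell/K}$,
\begin{equation}\label{rss}
2s+\mathrm{RSS}_U\ge\widehat R\,e^{-f\ell/(8n)}\quad\text{for all }U\supseteq S .
\end{equation}
The case $f=0$ is an equality. If $f\bar p>n/4$, the right side is at most $4n^{1-K/32}\le2s$.

Otherwise, $Y=\mathrm{RSS}_U/\|\widehat\rho\|^2$ has a $\mathrm{Beta}(d_1/2,d_2/2)$ law with $d_1\ge n/2$ and $d_2\le f\bar p$, where $Y=1$ if $d_2=0$. Rounding $d_2$ up to an even integer makes $Y$ stochastically smaller. Hence
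\[
\mathbb EY^{-n/8}\le\mathbb EY^{-d_1/4}\le\prod_{i=0}^{\lceil d_2/2\rceil-1}\frac{d_1/2+i}{d_1/4+i}\le2^{f\bar p}.
\]
By Markov's inequality and a union bound, the probability that some such $U$ has $Y<e^{-f\ell/(8n)}$ is at most $\sum_{f\ge1}(G2^{\bar p}e^{-\ell/64})^f\le e^{-\ell/K}$. This proves \eqref{rss}.

Now let $U=E\cup S$. Since $V_x\preceq(1+G\sqrt\nu)(I+\sum_{g\in U}x_gA_gA_g^\top)$, we have
\[
R(x)\ge\frac{2s+\mathrm{RSS}_U}{1+G\sqrt\nu}.
\]
Also $NG\sqrt\nu\le1$, and $h(x_g)\ge\Lambda/2-\log4$ on $E$. By \eqref{rss},
\[
L(x)\ge N\log\widehat R+|E|\Lambda/4-1 .
\]
Let $x'$ equal $1+\|\widehat\theta\|^2\le Cn^3$ on $S$ and $\nu$ elsewhere. The trial vector $\widehat\theta$ gives $R(x')\le\widehat R+1$, and so $L(x')\le N\log\widehat R+Ck\Lambda$ by (A5). Therefore $|E|\le Ck$.

The minimizer is a fixed point of \eqref{xup} with $v=R(x)/N$, and $\|z_g\|^2\le R(x)=Nv$. For $g\notin E$, dividing \eqref{xup} by $x_g$ and using \eqref{trace} gives
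\[
\Big|1-\frac{2\nu}{\nu+x_g}\Big|\le(N+p_g)x_g\le\frac13 .
\]
Hence $\nu/2\le x_g\le2\nu$.

For $g\in E$, the bound $\|\mu_g\|^2/x_g\le6p_gv$ and inequality \eqref{off} both hold, since their proofs did not use $x_g\ge1$. Together they give $\|\mu_g\|^2\ge v\Lambda/4$, and then $x_g\ge\Lambda/(24p_g)\ge1$. No move improves a global minimizer, so $(x,E)$ is stable.
\end{proof}

\subsection{Proof of Theorem \ref{global}}

Let $x^\dagger$ be any global minimizer, with $\mu^\dagger=\mu(x^\dagger)$ and $v^\dagger=R(x^\dagger)/N$. By Lemmas 2, 3, 4 and 8, these parameters satisfy the conclusions of Lemma 7 for $t=0$. Parts (a) and (b) of Theorem \ref{main} were deduced from those conclusions alone, so they hold for $\widetilde\beta^{MF}$.

Assume (A4), and put
\[
\alpha_t=\max_g|x_g^{(t)}/x_g^\dagger-1|,\qquad\bar\alpha_t=\max(\alpha_t,\alpha_{t-1}),\qquad\eta_t=|v_t/v^\dagger-1| .
\]
By Lemma 7, all the ratios here lie between $c$ and $C$. Thus $x_g^{(t)}/x_g^\dagger$ lies between $(1+C\alpha_t)^{-1}$ and $1+C\alpha_t$. In the Loewner order, $W_{x^{(t)}}^{-1}$ and $V_{x^{(t)}}^{-1}$ are within the same factors of their values at $x^\dagger$. We compare each update with the fixed point equation.
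\begin{enumerate}
\item \emph{The mean.} Let $d=\mu^{(t)}-\mu^\dagger$, $x=x^{(t-1)}$ and $z_g^\dagger=\mu_g^\dagger/x_g^\dagger$. From $W_x\mu^{(t)}=W_{x^\dagger}\mu^\dagger$ we get
\[
(W_xd)_g=(1-x_g^\dagger/x_g)z_g^\dagger .
\]
We have $\sum_{g\in S}\|z_g^\dagger\|^2\le CB\le\ell$ and $\sum_{g\notin S}x_g\|z_g^\dagger\|^2\le C\nu G\ell\le\ell$. Multiplying by $d_g^\top$, summing, and using Cauchy--Schwarz with Lemma 2(i) gives
\begin{equation}\label{meandiff}
d^\top W_xd\le C\ell\,\alpha_{t-1}^2 .
\end{equation}
The same bound holds for $\|d\|^2$, $\|Ad\|^2$ and $d^\top W_{x^\dagger}d$.

\item \emph{True groups.} Let $g\in S$. By \eqref{meandiff}, $\|d_g\|/\|\mu_g^\dagger\|\le C\alpha_{t-1}/\sqrt K$. The middle term on the right of \eqref{xup} therefore has relative error at most $C(\eta_t+\alpha_{t-1}/\sqrt K)$. The other two terms differ from their values at $x^\dagger$ by at most $Cp_g\alpha_t$, while $(p_g+1)x_g^\dagger\ge cKp_g$. Hence, for a constant $C_*\ge1$,
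\[
|x_g^{(t+1)}/x_g^\dagger-1|\le C_*\eta_t+C\bar\alpha_t/\sqrt K .
\]

\item \emph{Null groups.} Let $g\notin S$ and $\phi(u)=2\nu u/(\nu+u)$. By the Woodbury identity, the right side of \eqref{xup} equals $\phi(x_g^{(t)})+p_gx_g^{(t)}+\zeta_t$, where
\[
\zeta_t=(x_g^{(t-1)})^2\,\|z_g^\dagger-A_g^\top Ad\|^2/v_t-(x_g^{(t)})^2\tr(A_g^\top V_{x^{(t)}}^{-1}A_g).
\]
By \eqref{meandiff} and $\|z_g^\dagger\|^2\le48\ell$, $\zeta_t$ differs from its value at the fixed point by at most $C\nu^2\Lambda(\bar\alpha_t+\eta_t)$. Also $0\le\phi'\le8/9$ on $[\nu/2,2\nu]$. With $\gamma_1=1/(18\bar p)$, we get
\[
|x_g^{(t+1)}/x_g^\dagger-1|\le(1-\gamma_1)\alpha_t+C\nu\Lambda(\bar\alpha_t+\eta_t).
\]

\item \emph{Noise variance.} We have $|Q_{x^{(t)}}(\mu^{(t)})-Q_{x^\dagger}(\mu^{(t)})|\le\alpha_tU_t\le Ck\ell\alpha_t$. Further,
\[
0\le Q_{x^\dagger}(\mu^{(t)})-Q_{x^\dagger}(\mu^\dagger)=d^\top W_{x^\dagger}d\le C\ell\alpha_{t-1}.
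\]
Put $\gamma_2=N/(N+p)$. Since $Nv^\dagger\ge n/4$ and $k\ell\le n/K$, \eqref{vup} gives
\[
\eta_{t+1}\le(1-\gamma_2)\eta_t+C\gamma_2\bar\alpha_t/K .
\]
\end{enumerate}
Let $M_t=\max(\bar\alpha_t,2C_*\eta_t)$ and $\gamma=\min(\gamma_1,\gamma_2)$. For large $K$, steps 2 to 4 give
\[
\max(\alpha_{t+1},2C_*\eta_{t+1})\le(1-\gamma/2)M_t .
\]
Hence $M_{t+1}\le M_t$ and $M_{t+2}\le(1-\gamma/2)M_t$. Since $M_0\le C$, this and \eqref{meandiff} prove the stated rate. Every global minimizer is the limit of the same sequence $x^{(t)}$, so there is only one. By section A, $q^{MF}$ is unique. \qed

\section{Sharpness of the conditions}

\subsection{Proof of Proposition \ref{sharp}}

Let $e_1,\dots,e_G$ be orthonormal centered vectors and $S=\{1,\dots,k\}$. Put
\[
A_g=e_g\quad(g\in S),\qquad A_G=\frac1{\sqrt{2k}}\sum_{g\in S}e_g+\frac{e_G}{\sqrt2}.
\]
The smallest eigenvalue of $A^\top A$ is $1-1/\sqrt2>1/4$. Let $\theta_g^0=\vartheta>0$ on $S$, so that $B=k/(\omega\vartheta)^2$.

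Suppose that $(x,E)$ is stable at level $\ell$ and that $G\notin E$. By Lemmas 3 and 4, $|z_g|\le7\sqrt\ell$ for all $g$, and so $|\mu_G|\le1$. For $g\in S$,
\[
(1+x_g)z_g=z_g+\mu_g=\widehat\theta_g-\mu_G/\sqrt{2k}\in[\vartheta/2,2\vartheta].
\]
Since $\vartheta^2\ge K\ell$, this forces $g\in E$ and $0<\mu_g\le2\vartheta$. Lemma 3 then gives $z_g\ge\kappa v/(6\mu_g)\ge1/(192\omega\vartheta)$. Therefore
\[
z_G=\frac1{\sqrt{2k}}\sum_{g\in S}z_g+A_G^\top\widehat\rho-\frac{\mu_G}2\ge\frac{\sqrt{B/2}}{192}-2\sqrt\ell>7\sqrt\ell ,
\]
a contradiction.

Thus every stable pair has $G\in E$ and $\mu_G^2\ge v\Lambda/4$. By Lemmas 6 and 8, this applies to $x^{(0)}$ and to every global minimizer. If $T_n\le\Lambda/40$, every point of the ellipsoid is within squared distance $8vT_n\le v\Lambda/5$ of $\mu$. Its last coordinate is therefore nonzero. \qed

\subsection{The upper bound on the threshold}

Here we use the initialization and threshold of Yu and Dang (2026), with $\tau=1$ and fixed $t\ge2$, $r$ and $s$. Take singleton groups, $A^\top A=I$ and $p\to\infty$. Let $\beta^0_1=1$ and $(\beta_2^0)^2=p\sqrt{a_n^\star}/n$, with all other coefficients zero and $a_n^\star p=o(n)$. Their conditions (B1) to (B5) hold.

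By \eqref{xup}, $\mathbb E_qb_g$ grows by at most $1$ per cycle, so it stays bounded. Hence $W$ is diagonal with entries $1+o(1)$. By \eqref{vup}, $v_t$ is at least the full least squares residual sum of squares divided by $N+p$, so it is bounded away from zero in probability. The rule \eqref{pencr} soft-thresholds $\mu_g$ at $\lambda w_g/W_{gg}$. Take $w_g=\mu_g^{-2}$, as in their proofs.

If the second group is selected, then the constraint is active and $\lambda\le2|\mu_2|^3$. With probability tending to one, $|\mu_1|\ge|\mu_2|$, and then the first coordinate moves by at most $2|\mu_2|$. Every other coordinate moves by at most $|\mu_g|$. Selection of the second group thus requires
\[
v_tT_n\le C\sum_{g\ge2}\mu_g^2=O_p\big(p\sqrt{a_n^\star}\big).
\]
Their threshold satisfies $T_n\gtrsim pa_n^\star$. The second group is therefore dropped with probability tending to one.

\end{document}
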